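# On the Width of State Space Models via Temporal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsmann, Noori and Lange translate past temporal logics into state space models (SSM), spending one dimension on each subformula. We determine how much of this is needed when depth is unrestricted. Every formula $\varphi$ of plain past temporal logic over propositions $\mathcal P$ is recognised by a diagonal SSM of dimension one, over a saturating fixed-point arithmetic with $|\mathcal P|+9$ bits. Its $2^{O(\log^3|\varphi|)}$ layers come from a finite set that depends only on $\mathcal P$, and its width is optimal up to nine bits. If saturating time-invariant layers are also allowed, the least product of dimension and precision for a regular language over a fixed alphabet is $\Theta(\log\mu)$. Here $\mu\ge2$ is least such that every simple group dividing the syntactic monoid divides $S_\mu$. Counting behaves differently. For stacks of fixed-precision diagonal layers and exact counters, we give formulas with $3k+4$ distinct subformulas that force some layer to pass on $k$ bits per position. In that model the original translation is therefore optimal up to a constant factor. Once time-invariant layers are added, passing on $|\mathcal P|+6$ bits suffices for every formula.

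## 1 Introduction

State space models process a sequence by a stack of linear recurrences. Alsmann, Noori & Lange (2026) bound their expressiveness from below using pure-past linear temporal logic, $\mathrm{pLTL}_f$. They treat three levels: the plain logic, modular predicates, and counting. At each level their translation reserves one dimension per subformula, so the model widens as the property becomes more complicated. Packing these dimensions into one number only moves the growth into the precision.

We ask whether this growth is necessary. There is a reason to expect that it is. The usual way to send many bits through a narrow channel is to spread them over several positions, following a clock. But the monotonicity lemma of Alsmann et al. says that a fixed-precision diagonal SSM has no clock: on constant input, every layer eventually emits constant output.

For the plain logic the growth is nevertheless unnecessary. Where the input is not periodic, it can serve as a clock itself. Where it is periodic, the truth values of the subformulas soon repeat, and nothing new has to be stored. For modular predicates some growth is necessary, but it depends only on the largest prime in a modulus. For counting, the missing clock is a real obstruction: with exact counters and diagonal layers we prove a linear lower bound, which disappears when time-invariant layers are admitted.

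**Related Work.** Sarrof et al. (2024) showed that diagonal SSM recognise all star-free languages, with a dimension that depends on the language. Applying classical register allocation (Sethi & Ullman, 1970) to the translation of Alsmann et al. gives dimension $|\mathcal P|+O(\log|\varphi|)$. We know of no earlier bound on dimension and precision together that is independent of the formula.

Grazzi et al. (2025), Shakerinava et al. (2026) and Nowak et al. (2026) study which groups various gates can track at finite precision. Zubić et al. (2026) prove trade-offs between depth, dimension and precision, with lower bounds that vanish as depth grows. Song et al. (2023) show that deep narrow recurrent networks are universal approximators, using real-valued states and a fixed sequence length. Our results concern exact recognition at all lengths.

In automata theory, Magidor (1968) and Babin (1991) restrict the components needed in decompositions of the Krohn–Rhodes type. Borelli et al. (2026) study a restricted form of cascade with a view to succinctness. Salo (2022) proves a finite-generation theorem of a similar spirit to ours for reversible cellular automata.

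Our upper bounds borrow three tools:

- the constant-register programs of Barrington (1989) and Ben-Or & Cleve (1992), in the form used by Buhrman et al. (2014);
- markers that avoid periodic stretches, an idea of Krieger (1982), which we compute by a one-sided version of the ruling-set algorithm of Awerbuch et al. (1989);
- the parallel path-checking algorithm of Kuhtz & Finkbeiner (2012), needed only to bound the depth.

## 2 Fundamentals

**State Space Models.** We use the model of Alsmann et al. A layer of dimension $d$ has an initial state $h_0$ and maps input vectors $x_t$ to output vectors $z_t$ by
$$h_t=\mathit{gate}(x_t)\,h_{t-1}+\mathit{inc}(x_t),\qquad z_t=\rho(h_t,x_t).$$
The functions $\mathit{gate}$ and $\mathit{inc}$ are arbitrary, and $\rho$ is a feedforward ReLU network (FNN). An SSM embeds the letters of a word, applies its layers in turn, and accepts if an output FNN returns $1$ at the last position. Languages consist of nonempty words over $\Sigma=2^{\mathcal P}$.

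A layer is *diagonal* if its gates are diagonal with non-negative entries, and *time-invariant* if its gate is a constant matrix. A *mixed* SSM may contain both kinds.

**Arithmetics.** A fixed-precision arithmetic with $b$ bits has at most $2^b$ values. Every operation is followed by monotone rounding and saturation, and the recurrence is evaluated step by step. Our lower bounds hold for every such arithmetic. Our upper bounds use the format $\mathbb F_b$, which consists of the multiples of $\frac14$ in $[-B,B]$, where $B=2^{b-3}-\frac14$, with rounding to the nearest value.

**Temporal Logics.** Formulas of $\mathrm{pLTL}_f$ are built from $\mathcal P$ and $\mathtt{tt}$ (true) by Boolean connectives and two temporal operators. The formula $\mathtt Y\alpha$ holds at position $t$ if $t>1$ and $\alpha$ holds at $t-1$. The formula $\alpha\mathbin{\mathtt S}\beta$ holds at $t$ if $\beta$ holds at some $s\le t$ and $\alpha$ holds throughout $(s,t]$. A word belongs to $L(\varphi)$ if $\varphi$ holds at its last position. We write $|\varphi|$ for the size of the syntax tree.

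The extension by $\mathtt{MOD}$ adds atoms $\mathtt{MOD}^q_r$, true at positions $t\equiv r\pmod q$. The extension by $\overleftarrow\#$ adds comparisons $\sum_i a_i\overleftarrow\#\alpha_i\sim c$ with integer coefficients. Here $\overleftarrow\#\alpha$ counts the positions up to the current one at which $\alpha$ holds.

**Width and Bandwidth.** Dimension alone says little if the precision may grow, so we count bits.

**Definition 1.** The *width* of a fixed-precision SSM of dimension $d$ with $b$ bits is $db$. The *bandwidth* of an SSM is $\log_2$ of the largest number of distinct vectors that the embedding or any single layer emits, over all words and positions.

Bandwidth is at most width, and it is at most $d$ if all emitted vectors are Boolean. Neither measure counts the hidden neurons of the FNN. Counting requires unbounded states, so there we measure bandwidth, in the following model.

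**Definition 2.** A *counter layer* is a diagonal layer with gate entries in $\{0,1\}$, integer increments and an integer initial state, evaluated exactly. A *counting SSM* is a stack of counter layers and fixed-precision layers. It is *diagonal* or *mixed* according to its fixed-precision layers.

At finite bandwidth, the state of a counter layer needs $O(\log n)$ bits on words of length $n$. The layers of Alsmann et al. (Appendix A.2), applied to one subformula at a time, form a diagonal counting SSM. For a $\mathrm{pLTL}_f[\overleftarrow\#]$ formula with $s$ distinct subformulas, its bandwidth is at most $|\mathcal P|+s$.

## 3 Results

Table 1 compares our bounds with the constructions of Alsmann et al. All our lower bounds hold at every depth, and our upper bounds pay for narrowness with additional layers.

| Logic | SSM | Earlier dimension | Our bounds |
|---|---|---|---|
| $\mathrm{pLTL}_f$ | diagonal, fixed precision | $\lvert\mathcal P\rvert+\lvert\varphi\rvert+1$ | worst-case width between $\lvert\mathcal P\rvert$ and $\lvert\mathcal P\rvert+9$ |
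| $\mathrm{pLTL}_f[\mathtt{MOD}]$ | mixed, fixed precision | $\lvert\mathcal P\rvert+\lvert\varphi\rvert+q+1$ | worst-case width $\Theta(\lvert\mathcal P\rvert+\log p)$ |
| $\mathrm{pLTL}_f[\overleftarrow\#]$ | diagonal counting | $\lvert\mathcal P\rvert+\lvert\varphi\rvert+1$ | bandwidth $\ge k$ for a formula with $3k+4$ distinct subformulas |
| $\mathrm{pLTL}_f[\overleftarrow\#,\mathtt{MOD}]$ | mixed counting | $\lvert\mathcal P\rvert+\lvert\varphi\rvert+q+1$ | bandwidth $\le\lvert\mathcal P\rvert+6$ |

*Table 1. Here $q$ is the least common multiple of the moduli and $p$ is its largest prime factor.*

**Diagonal SSM.** Theorem 2 builds every star-free language from one finite set of scalar layers. At fixed precision, more dimensions or more bits therefore add no languages (Corollary 3). Theorem 4 shows that diagonal counting SSM have an infinite bandwidth hierarchy, already over two letters.

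**Mixed SSM.** Theorem 6 determines the least width of every regular language over a fixed alphabet, up to a constant factor. Theorem 7 shows that time-invariant layers remove the obstruction behind Theorem 4. They help even for formulas that contain no modular predicate.

## 4 Width of Diagonal SSM

We describe narrow SSM by programs. A *stream* assigns a truth value to each position of the input word.

**Definition 3.** A *program* has six registers $M,R,T,X_1,X_2,X_3$, each holding a stream that is initially false everywhere. It is a finite sequence of instructions
$$Z\gets\alpha,\qquad Z\gets\mathtt Y\alpha,\qquad Z\gets\alpha\mathbin{\mathtt S}\beta,$$
where $Z$ is a register and $\alpha,\beta$ are Boolean combinations of propositions and registers. An instruction evaluates its right-hand side on the old streams and then overwrites $Z$. The result of the program is the final stream in $X_3$.

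For fixed $\mathcal P$ there are only finitely many instructions, up to Boolean equivalence.

**Lemma 1.** *Encode the values of the propositions and registers at a position as an integer in $[0,2^{|\mathcal P|+6})$. For $b\ge|\mathcal P|+9$, every instruction is computed by a diagonal layer of dimension one over $\mathbb F_b$.*

*Proof.* Write $[\alpha]\in\{0,1\}$ for a truth value, and let $h_0=0$.

- For $Z\gets\alpha$, use gate $0$ and increment $[\alpha]$.
- For $Z\gets\alpha\mathbin{\mathtt S}\beta$, use gate $[\alpha\wedge\neg\beta]$ and increment $[\beta]$. Then $h_t=[\alpha\mathbin{\mathtt S}\beta]$.
- For $Z\gets\mathtt Y\alpha$, use gate $\frac14$ and increment $[\alpha]$, following Sarrof et al. Since $\frac1{16}$ rounds to $0$ and $\frac5{16}$ to $\frac14$, we get $h_t=[\alpha]+\frac14[\mathtt Y\alpha]$.

In each case the new encoding is a function $f(h_t,x_t)$. For $x,v\in\mathbb F_b$, the network
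$$\mathrm{eq}_v(x)=4\,\mathrm{relu}\big(\tfrac14-\mathrm{relu}(x-v)-\mathrm{relu}(v-x)\big)$$
returns $[x=v]$, even if a difference saturates. Hence the FNN $\sum_{u,v}f(u,v)\,\mathrm{relu}(\mathrm{eq}_u(h)+\mathrm{eq}_v(x)-1)$ computes $f$ exactly. ∎

**Theorem 2.** *Every $\mathrm{pLTL}_f$ formula $\varphi$ is computed by a program with $2^{O(\log^3|\varphi|)}$ instructions. Hence $L(\varphi)$ is recognised by a diagonal SSM of dimension one over $\mathbb F_{|\mathcal P|+9}$ with that many layers, all taken from a finite set that depends only on $\mathcal P$.*

*Proof sketch.* The full proof is in Appendix A.2. Register $M$ marks positions that are far apart, and it leaves long gaps only where the input is periodic. The truth values of the subformulas at a marker are written into $R$ on the positions just after that marker. From these records we reconstruct any stored subformula at all positions, without delay. Thus $R$ acts as a memory for arbitrarily many subformulas. We load two of them, apply an operator and store the result. ∎

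Width $|\mathcal P|$ is necessary in general, since an SSM for $\bigwedge_{a\in\mathcal P}(a\leftrightarrow\mathtt Ya)$ must embed distinct letters differently.

**Corollary 3.** *Every fixed-precision diagonal SSM over $2^{\mathcal P}$ is equivalent to one of dimension one over $\mathbb F_{|\mathcal P|+9}$.*

*Proof.* We recall why its language is star-free, cf. Nowak et al. (2026). Every word acts on each coordinate of a layer by a monotone map on a chain of at most $2^b$ values. Iterating such a map reaches a fixed point within $2^b$ steps. On inputs $uw^n$, the first layer therefore eventually repeats its state and its output with each copy of $w$. By induction all layers do so, after a number of copies independent of $u$ and $w$. The syntactic monoid is thus finite and aperiodic. Apply Fact A of Appendix A.1 and Theorem 2. ∎

We now add counting. For $\mathcal P=\{a\}$ and $k\ge1$, let
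$$\theta_i=(\neg a)\mathbin{\mathtt S}(a\wedge\mathtt Y^ia),\qquad \chi_k=\Big(\sum_{i=1}^k2^i\,\overleftarrow\#\theta_i-\overleftarrow\#\mathtt{tt}=0\Big).$$
The formula $\chi_k$ has $3k+4$ distinct subformulas. The $k$ letters before the most recent $a$ select one of $2^k$ rates at which the sum changes.

**Theorem 4.** *Every diagonal counting SSM that recognises $L(\chi_k)$ has bandwidth at least $k$, whatever its depth, its dimension and the precision of its fixed-precision layers.*

*Proof sketch.* The full proof is in Appendix A.3. On long runs without $a$, a layer receives a constant vector. If the bandwidth is below $k$, it receives the same vector for two different rates. We use this to drive its counters away from their thresholds while the sum in $\chi_k$ remains zero. After treating every layer in this way, the final output no longer depends on the lengths of the runs. ∎

## 5 Width of Mixed SSM

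Alsmann et al. count modulo $q$ with a permutation matrix of dimension $q$. Saturation allows constant dimension, provided that one transition may take three positions. Let $\mu\ge2$ and $Q=\{0,\dots,\mu-1\}$. The *basic maps* on $Q$ are the identity, the transposition of $0$ and $1$, the cycle $x\mapsto x-1\bmod\mu$, and $x\mapsto\min(x,\mu-2)$. It is classical that they generate all maps $Q\to Q$.

**Lemma 5.** *Let $B\ge3\mu+3$ and $x_0\in Q$. Suppose that the input vector selects the same basic map $g_i$ at positions $3i-2$, $3i-1$ and $3i$. There is a time-invariant layer of dimension $9$ over $\mathbb F_b$ whose first state coordinate at position $3i$ is $g_i(\cdots g_1(x_0))$.*

*Proof.* The state is $(x,u_0,\dots,u_3,v_0,\dots,v_3)$, starting with $x=x_0$. Its coordinates are updated simultaneously by
$$u_j\gets x+(B-c_j),\qquad v_j\gets u_j-(B-c_j),\qquad x\gets v_0-3v_1+v_2-\mu v_3+c_4.$$
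Only the increments depend on the input. For the four basic maps, in the order listed, let $(c_0,\dots,c_4)$ be
$$(\mu-1,0,0,0,0),\quad(\mu-1,1,2,0,1),\quad(\mu-1,0,0,1,\mu-1),\quad(\mu-2,0,0,0,0).$$
Suppose that the first coordinate is $x\in Q$ before a triple of positions. After one step, saturation gives $u_j=\min(x,c_j)+B-c_j$. After two steps, $v_j=\min(x,c_j)$. After three, the first coordinate is
$$\min(x,c_0)-3\min(x,c_1)+\min(x,c_2)-\mu\min(x,c_3)+c_4,$$
which is the selected map applied to $x$. All partial sums in this last step have absolute value at most $3\mu+3$, so it is exact. ∎

For a regular language $L$, let $\mu(L)$ be the least $n\ge2$ such that every simple group dividing the syntactic monoid of $L$ divides the symmetric group $S_n$. As usual, to divide means to be a quotient of a subsemigroup.

**Theorem 6.** *Let $L$ be a regular language over $2^{\mathcal P}$.*

1. *Every fixed-precision SSM for $L$, even with arbitrary gates, has width at least $\log_2\mu(L)$.*
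2. *A mixed SSM of dimension $9$ over $\mathbb F_b$ recognises $L$, where $b=\max(|\mathcal P|+9,\lceil\log_2\mu(L)\rceil+6)$.*

For example, $\mu(L(\mathtt{MOD}^q_0))$ is the largest prime factor of $q$.

The first part is a routine consequence of Krohn–Rhodes theory. In the second part, the new point is the width, since it is classical that saturated linear recurrences simulate automata (Siegelmann & Sontag, 1995). The construction depends on saturation at every step. The $\mathrm{TC}^0$ bound of Merrill et al. (2024) evaluates the recurrence through iterated sums and products, and does not cover this setting.

**Theorem 7.** *For every formula $\varphi$ of $\mathrm{pLTL}_f[\overleftarrow\#,\mathtt{MOD}]$, a mixed counting SSM of bandwidth at most $|\mathcal P|+6$ recognises $L(\varphi)$. If $\varphi$ has no counting subformula, a mixed fixed-precision SSM of width $O(|\mathcal P|+\log p)$ suffices, where $p\ge2$ bounds the prime factors of the moduli.*

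*Proof sketch for both upper bounds.* The full proofs are in Appendix A.4. We write the language as a cascade of small automata and counters, and use a clock to cut the input into long blocks. The effect of a block on one component is replayed during the next block, using a constant number of control bits. The resulting state is stored in $R$. The present state can then be recomputed from a stored state and the last three blocks of input. ∎

## 6 Comparison to Transformer Architectures

Yang, Chiang & Angluin (2024) show that strictly masked unique hard-attention transformers without positional encodings recognise exactly the star-free languages. By Theorem 2, each of them is equivalent to a scalar diagonal SSM, however wide the transformer is. Over a binary alphabet, ten bits suffice.

The logic C-RASP, used by Yang & Chiang (2024) to study soft attention, is contained in $\mathrm{pLTL}_f[\overleftarrow\#]$. By Theorem 7, a mixed counting SSM can evaluate any C-RASP program with a bandwidth that is independent of the number of counters.

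## 7 Outlook

We do not know the least number of registers for which Theorem 2 holds, or whether its depth can be made polynomial. The only superpolynomial factor comes from path checking, so logarithmic-depth circuits for that problem would give polynomial depth here. Theorem 4 assumes that the unbounded states are exact counters with resets. It does not cover log-precision layers that round or use other gate values.

## A Appendix

### A.1 Results Used from the Literature

**Fact A** (Schützenberger, McNaughton–Papert, Kamp; see Diekert & Gastin, 2008). A language is definable in $\mathrm{pLTL}_f$ if and only if it is star-free, if and only if its syntactic monoid is finite and aperiodic.

**Fact B** (Kuhtz & Finkbeiner, 2012, Theorem 2). Deciding whether a given finite word satisfies a given formula of LTL with past is in $\mathrm{AC}^1(\mathrm{logDCFL})\subseteq\mathrm{AC}^2$. Instances of size $n$ are therefore decided by circuits of fan-in two and depth $O(\log^3n)$.

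A *cascade* is a sequence of components, each with a state set and an initial state. At position $t$, each component applies a map, its *move*, to its state. The move is a function of the letter $\sigma_t$ and the states of the earlier components at time $t-1$. Acceptance depends on the final states.

**Fact C** (Krohn & Rhodes, 1965). Let $L$ be regular.

1. Some cascade recognises $L$ in which each component either has two states or is a simple group that divides the syntactic monoid of $L$ and acts on itself by multiplication.
2. If a cascade of finite components recognises $L$, then every simple group dividing the syntactic monoid divides the monoid generated by the moves of some component.

### A.2 Proof of Theorem 2

A *probe* of cost $c$ is a stream that depends only on the input, $M$ and $R$, and that can be placed in $T$ by at most $c$ instructions writing only to $T$. For example, $\mathtt Y^jz$ is a probe of cost $j+1$ for every $z\in\mathcal P\cup\{\mathtt{tt},M,R\}$. Circuits have negations and binary conjunctions, and are applied position by position.

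**Lemma 8** (after Ben-Or and Cleve). *Suppose that a circuit of depth $\Delta$ computes $f$ from probes of cost $c$. For each $i$, the update $X_i\gets X_i\oplus f$ can be carried out by $O(4^\Delta c)$ instructions that leave all other registers except $T$ unchanged.*

*Proof.* We use induction on $\Delta$. A probe is placed in $T$ and added to $X_i$. For $\neg f$, add $f$ and negate $X_i$. For $f\wedge g$, let $\{i,j,k\}=\{1,2,3\}$ and let $\pi$ be the instruction $X_i\gets X_i\oplus(X_j\wedge X_k)$. Run
$$\pi;\ X_j\gets X_j\oplus f;\ \pi;\ X_k\gets X_k\oplus g;\ \pi;\ X_j\gets X_j\oplus f;\ \pi;\ X_k\gets X_k\oplus g.$$
This restores the initial values $x,y$ of $X_j,X_k$. Modulo two, it adds
$$xy+(x+f)y+(x+f)(y+g)+x(y+g)=fg$$
to $X_i$. Each gate costs at most four recursive calls and four instructions. ∎

Fix $\varphi$ and let $m=\max(2,|\varphi|)$. We ignore propositions that do not occur in $\varphi$, so $|\mathcal P|\le m$. List the subformulas as $\psi_1,\dots,\psi_r=\varphi$ with $r\le m$, each after its own subformulas.

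The *type* $\tau(t)$ lists the truth values of the subformulas at $t$, and $\tau_j(t)$ denotes its first $j$ bits. The *context* $\mathrm{ctx}(t)$ lists the values at $t$ of $\mathtt Y^iz$ for $z\in\mathcal P\cup\{\mathtt{tt}\}$ and $0\le i\le m^2$. It has $\ell=O(m^3)$ bits.

**Lemma 9.** *If $0<t-t'\le m$ and $\mathrm{ctx}(t)=\mathrm{ctx}(t')$, then $\tau(t)=\tau(t')$.*

*Proof.* Let $p=t-t'$. We have $t'>m^2$, since otherwise the bit $\mathtt Y^{t'}\mathtt{tt}$ would distinguish the contexts. Hence $\sigma_i=\sigma_{i-p}$ for all $i\in[t-m^2,t]$.

Let $J_k=[t-m^2+kp,\,t]$. We claim that a subformula with at most $k$ nested temporal operators has the same value at $i$ and $i-p$ for all $i\in J_k$. This suffices, because $t\in J_m$.

Atoms and Boolean connectives are immediate. For $\mathtt Y\alpha$, use $i-1\in J_{k-1}$. For $\alpha\mathbin{\mathtt S}\beta$, we have $(i-p,i]\subseteq J_{k-1}$, so $\alpha$ and $\beta$ take the same sequence of values on $(i-2p,i-p]$ and on $(i-p,i]$. Both intervals therefore transform the truth value of $\alpha\mathbin{\mathtt S}\beta$ by the same map $g$. Each position acts as the identity or a constant, so $g\circ g=g$. The values at $i-p$ and $i$ thus agree. ∎

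Call a position $t$ *fresh* if its context differs from that of every position in $[t-m,t)$. Let $D=2\ell m$ and $E=D+m$.

**Lemma 10.** *A program of length $m^{O(1)}$ marks positions in $M$ such that position $1$ is marked, distinct markers are more than $m$ apart, and every fresh $t$ has a marker in $[t-D,t]$.*

*Proof.* First mark all fresh positions. Then perform one round for each index $i\le\ell$ and each $v\in\{0,1\}$. In this round, simultaneously unmark every marker $t$ whose $i$th context bit differs from $v$ and for which some marker in $[t-m,t)$ has $i$th context bit $v$.

The initial marking and each round are given by circuits of depth $O(\log m)$ on probes $\mathtt Y^jz$. So we can clear $X_1$, add the new marking to it by Lemma 8, and copy it to $M$.

Position $1$ is fresh and is never unmarked. A marker that causes another to be removed survives that round. Hence the distance from a fresh position back to the latest marker grows by at most $m$ per round, and ends at most $D$.

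Finally, suppose that markers $t'<t\le t'+m$ both survive. Since $t$ is fresh, their contexts differ in some bit $i$. The round for $i$ and the value of this bit at $t'$ would then have removed $t$. ∎

Let $s(t)$ be the last marker at or before $t$. It can be arbitrarily far from $t$, but the type of $t$ always occurs close to it.

**Lemma 11.** *Let $s=s(t)$. There is an $e$ with $0\le e\le\min(E,t-s)$ and $\mathrm{ctx}(s+e)=\mathrm{ctx}(t)$. The largest such $e$ satisfies $\tau(s+e)=\tau(t)$.*

*Proof.* If $t-s\le E$, the largest such $e$ is $t-s$. Otherwise, note that no position in $(s+D,t]$ is fresh, by Lemma 10. Starting from $t$, we can therefore repeatedly step back by at most $m$ to a position with the same context, until we enter $(s+D,s+E]$. By Lemma 9 these steps preserve the type. The interval has $m$ positions, so Lemma 9 also shows that all of its positions with this context have the same type. ∎

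We say that $R$ *stores* $\psi_1,\dots,\psi_j$ if it holds exactly at those positions $s+i$ for which $s$ is a marker, $1\le i\le j$, and $\psi_i$ holds at $s$. The records of different markers do not overlap.

**Lemma 12.** *If $R$ stores $\psi_1,\dots,\psi_j$, then a circuit of depth $O(\log^3m)$ computes $\tau_j(t)$ at every position $t$ from probes of cost $m^{O(1)}$.*

*Proof.* **The probes.** The *summary* of $t$ consists of $\mathrm{ctx}(t)$, $\mathrm{ctx}(s(t))$, and the bits
$$[\,s(t)+e\le t\text{ and }z\text{ holds at }s(t)+e\,]\qquad(0\le e\le E,\ z\in\mathcal P\cup\{\mathtt{tt},R\}).$$
The bits of $\mathrm{ctx}(t)$ are probes. Following any probe by $T\gets(\neg M)\mathbin{\mathtt S}(M\wedge T)$ gives its value at $s(t)$, which covers $\mathrm{ctx}(s(t))$.

For a displayed bit, set $T\gets M$ and repeat $e$ times the pair $T\gets\mathtt YT$; $T\gets T\wedge\neg M$. Now $T$ holds exactly at the positions $t'$ with $t'-s(t')=e$. Finish with $T\gets(\neg M)\mathbin{\mathtt S}(T\wedge z)$.

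Following any probe by $T\gets\mathtt YT$; $T\gets(\neg M)\mathbin{\mathtt S}(M\wedge T)$ gives its value at $s(t)-1$. So the summary of $s(t)-1$ is also available when $s(t)>1$.

**Advancing a type.** For $e\le E$, a circuit of depth $O(\log^3m)$ computes $\tau_j(s+e)$ from $\tau_j(s)$ and the word $\sigma_s\cdots\sigma_{s+e}$. To see this, introduce a proposition $q_\psi$ for each temporal $\psi$ among $\psi_1,\dots,\psi_j$. At the first position of this short word, give $q_\psi$ the value of $\psi$ at $s$, and make it false elsewhere. Define
$$(\mathtt Y\alpha)^*=q_{\mathtt Y\alpha}\vee\mathtt Y\alpha^*,\qquad(\alpha\mathbin{\mathtt S}\beta)^*=\alpha^*\mathbin{\mathtt S}(q_{\alpha\mathtt S\beta}\vee\beta^*),$$
where $*$ fixes atoms and commutes with Boolean connectives. By induction, $\psi^*$ takes on the short word the values that $\psi$ takes on $[s,s+e]$. It has size $O(m)$, so Fact B applies.

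**Crossing a gap.** Given $\tau_j(s(t))$ and the summary of $t$, we can compute $\tau_j(t)$. The summary determines $\min(E,t-s(t))$ and all the contexts compared in Lemma 11. So the largest matching $e$ can be selected in depth $O(\log m)$. We advance the type for all $e$ in parallel and output the selected result.

**The type at the marker.** It remains to find $\tau_j(s(t))$, whose record may still be incomplete at $t$. The context of $s(t)$ reveals whether $s(t)=1$. If so, we evaluate the subformulas on the one-letter word $\sigma_1$, using Fact B.

Otherwise let $t'=s(t)-1$. Then $t'-s(t')\ge m$, so the summary of $t'$ contains the complete record $\tau_j(s(t'))$. We cross the gap from $s(t')$ to $t'$ and advance one position, reading the two letters from $\mathrm{ctx}(s(t))$.

Altogether we have composed a constant number of circuits of depth $O(\log^3m)$. ∎

*Proof of Theorem 2.* Compute $M$ by Lemma 10. For $j=1,\dots,r$, suppose that $R$ stores $\psi_1,\dots,\psi_{j-1}$. Clear the $X_i$ and load the immediate subformulas of $\psi_j$ into $X_1$ and $X_2$, by Lemmas 8 and 12. One instruction then places $\psi_j$ in $X_3$. To store it, set $T\gets M\wedge X_3$, apply $T\gets\mathtt YT$ exactly $j$ times, and set $R\gets R\vee T$.

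At the end $X_3$ holds $\varphi$. The program has $m^{O(1)}4^{O(\log^3m)}$ instructions, and Lemma 1 turns each of them into a layer. The embedding encodes the letter with all registers false, and the output FNN reads $X_3$. ∎

### A.3 Proof of Theorem 4

Write $1$ for the letter $\{a\}$ and $0$ for $\emptyset$. Give each position the weight $\sum_i2^i[\theta_i]-1$, and let $\mathrm{wt}(u)$ be the total weight of a word $u$. The models of $\chi_k$ are the nonempty words of weight zero.

Call a word *closed* if it is empty or ends in $0^k10^k$. After a closed word $u$, the formulas $\theta_i$ behave as at the start of the input. Hence $\mathrm{wt}(uz)=\mathrm{wt}(u)+\mathrm{wt}(z)$. For $\beta\in\{0,1\}^k$, let $w_\beta=\sum_i2^i\beta_i-1$. These $2^k$ numbers are distinct and include $-1$ and $1$.

A *frame* is a family of nonempty words $x_\beta,y_\beta$ such that every *block* $\langle\beta,n\rangle=x_\beta0^ny_\beta$ with $n\ge0$ is closed and satisfies
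$$\mathrm{wt}\langle\beta,n\rangle=\mathrm{wt}\langle\beta,0\rangle+nw_\beta.$$
One frame is given by $x_\beta=\beta_k\cdots\beta_11$ and $y_\beta=0^k10^k$.

For a given frame, let $F$ be the set of finite sequences of blocks, which we also read as words. Using one block of rate $-1$ and one of rate $1$, we obtain every integer as a weight. In particular, every $z\in F$ can be extended to a sequence of weight zero.

Let $f$ be the map on words computed by an initial part of the SSM. Call $f$ *flat* on a frame if there are

- closed words $u_1,u_2,\dots$ of weight zero,
- vectors $v_\beta$, and vector sequences $x'_\beta,y'_\beta$ of the same lengths as $x_\beta,y_\beta$,

such that for each $z\in F$ and all sufficiently large $N$,
$$f(u_Nz)=f(u_N)\,z'.\tag{1}$$
Here $z'$ is obtained from $z$ by replacing every block $\langle\beta,n\rangle$ with $x'_\beta v_\beta^ny'_\beta$.

**Lemma 13.** *In a diagonal counting SSM of bandwidth less than $k$, if the input to a layer is flat on some frame, then its output is flat on some frame.*

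*Proof.* We will choose a number $n_0$ and a sequence $z_0\in F$ of weight zero. The new frame consists of the words $x_\beta0^{n_0}$ and $y_\beta z_0$. Every sequence of new blocks is a sequence of old blocks, so (1) applies to it. We write $h\cdot w$ for the state that the layer reaches from $h$ on the vector sequence $w$.

**Case 1: a fixed-precision layer with $b$ bits.** Pass to a subsequence of the $u_N$ after which the layer is always in the same state $h$. The maps induced by the sequences $z'$, for $z\in F$, form a finite monoid. It is aperiodic by the argument in Corollary 3. In a finite aperiodic monoid, every element $e$ of the minimal ideal satisfies $ege=e$ for all $g$.

Choose $z_0$ whose map $e$ lies in the minimal ideal. Extending $z_0$ preserves this property, so we may assume that it has weight zero. Take the words $u_Nz_0$ as the new prefixes. The layer then starts each new block in the state $h\cdot e$.

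Let $n_0=2^b$. After $x'_\beta v_\beta^{n_0}$, further copies of $v_\beta$ leave the state unchanged. The output on a new block is therefore a fixed sequence, then $n$ copies of a fixed vector, then another fixed sequence, all depending only on $\beta$.

**Case 2: a counter layer.** The layer receives and emits finitely many vectors. For each input vector, its FNN is piecewise affine in $h$ with finitely many pieces. Let $\Lambda$ consist of the affine functions that delimit the pieces, together with the differences between a coordinate of a piece and a coordinate of a possible output. The set $\Lambda$ is finite. On every run, the output is determined by the input vector and the signs in $\{-,0,+\}$ of $\lambda(h)$ for $\lambda\in\Lambda$.

Let $V$ be the set of vectors occurring in the $x'_\beta,v_\beta,y'_\beta$. Call a coordinate *persistent* if its gate is $1$ on all of $V$. For $w\in V^*$, let $\delta(w)$ be the sum of the increments along $w$, with all non-persistent coordinates replaced by zero. Let $W$ be the real span of the vectors $\delta(z')$ with $z\in F$ and $\mathrm{wt}(z)=0$.

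*Step 1: $\delta(z')\in W$ for every $z\in F$.* Two sequences of equal weight can be completed to weight zero by the same suffix. So $\delta(z')$ modulo $W$ depends only on $\mathrm{wt}(z)$. It is additive and all integer weights occur, so it equals $\mathrm{wt}(z)\,\kappa$ for some $\kappa\in\mathbb R^d/W$. Comparing $\langle\beta,1\rangle$ with $\langle\beta,0\rangle$ gives $\delta(v_\beta)\equiv w_\beta\kappa$. The bandwidth is less than $k$, so $v_\beta=v_\gamma$ for some $\beta\ne\gamma$. Since $w_\beta\ne w_\gamma$, we get $\kappa=0$.

*Step 2: the choice of $z_0$.* Call $\lambda\in\Lambda$ *neutral* if it is invariant under translation by $W$. Take $z_*\in F$ of weight zero containing all blocks $\langle\beta,1\rangle$. Take $z_1,\dots,z_l\in F$ of weight zero such that the $\delta(z_i')$ span $W$. Put
$$z_0=z_*z_1^{n_1}\cdots z_l^{n_l},$$
with exponents chosen so that translation by $\delta(z_0')$ changes every non-neutral $\lambda$. Such exponents exist, because each $\lambda$ excludes only a proper affine subspace, and finitely many of these do not cover $\mathbb N^l$.

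The sequence $z_0'$ contains every vector of $V$, so it resets every non-persistent coordinate. After $z_0'$, these coordinates have fixed values that do not depend on the earlier state.

*Step 3: the new prefixes.* Fix $J$ and let $N$ be large. The values of a non-neutral $\lambda$ after $u_Nz_0^j$, for $j=1,\dots,J$, form an arithmetic progression. Its difference is nonzero and independent of $N$. Hence for every $r$ there is a $J_r$ such that, for all large $N$, some $1\le j\le J_r$ gives $|\lambda|\ge r$ for all non-neutral $\lambda$ at once.

Choose such $N$ and $j$, with $N$ so large that (1) holds for all $z\in F$ with at most $J_r|z_0|+r$ letters. Put $\hat u_r=u_Nz_0^j$. These words are closed, have weight zero and satisfy (1) in place of the $u_N$. Let $h_r$ be the state of the layer after $\hat u_r$.

By a diagonal argument, pass to a subsequence on which the sign of $\lambda(h_r\cdot w)$ is eventually constant for every $\lambda\in\Lambda$ and $w\in V^*$. Call this sign $s_\lambda(w)$.

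*Step 4: earlier blocks do not matter.* Let $z\in F$ end in $z_0$. We claim that $s_\lambda(z'w)=s_\lambda(w)$ for all $\lambda$ and $w$. By Step 2, the states $h_r$ and $h_r\cdot z'$ have the same non-persistent coordinates, so
$$h_r\cdot z'w=h_r\cdot w+\delta(z').$$
For neutral $\lambda$, the claim now follows from Step 1. For non-neutral $\lambda$, we have $|\lambda(h_r)|\to\infty$, while $h_r\cdot w-h_r$ is independent of $r$. So $s_\lambda$ is constant on $V^*$.

*Step 5: long runs look alike.* Fix $\beta$ and a possibly empty prefix $w$ of $y'_\beta z_0'$. For $n\ge1$, the state $h_r\cdot x'_\beta v_\beta^nw$ is affine in $n$, with a slope independent of $r$. Hence $s_\lambda(x'_\beta v_\beta^nw)$ is monotone in $n$, and so it is constant from some $n_0\ge1$ on. Choose one $n_0$ for the finitely many triples $(\lambda,\beta,w)$.

Now fix a sequence of new blocks and let $r$ be large. By Step 4, the output on each block is independent of the preceding blocks. By Step 5, it has the form required for flatness. ∎

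*Proof of Theorem 4.* Suppose that the bandwidth is less than $k$. The embedding is flat, with all $u_N$ empty. By Lemma 13, the output of the last layer is flat on some frame.

Let $w_\beta=-1$ and $w_\gamma=1$, and choose $n,n'$ such that $\langle\beta,n\rangle\langle\gamma,n'\rangle$ has weight zero. For large $N$, the words
$$u_N\langle\beta,n\rangle\langle\gamma,n'\rangle\quad\text{and}\quad u_N\langle\beta,n\rangle\langle\gamma,n'+1\rangle$$
produce the same final vector, namely the last vector of $y'_\gamma$. The first word satisfies $\chi_k$ and the second does not, a contradiction. ∎

### A.4 Proofs of Section 5

We allow cascades to contain *counters*. A counter starts at $0$, and each of its moves adds an integer in $[-A,A]$. Later components and the acceptance condition see only its value clipped to $[-C,C]$. Here $A,C\ge1$ are constants of the cascade. The *visible state* of a component is this clipped value for a counter, and the whole state otherwise.

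**Lemma 14.** *Suppose that $L$ is recognised by a cascade of counters and components with at most $\mu$ states, where $\mu\ge2$. Then a mixed counting SSM of dimension $9$ and bandwidth at most $|\mathcal P|+6$ recognises $L$. Its fixed-precision layers use $\mathbb F_b$ with $b=\max(|\mathcal P|+9,\lceil\log_2\mu\rceil+6)$. If the cascade has no counters, the SSM has no counter layers.*

*Proof.* We may assume that every finite component has state set $Q$. Each layer will emit the encoding of Lemma 1 in its first coordinate and zero elsewhere, which gives the bound on the bandwidth. Besides the ordinary instructions, we use two kinds of *replay instruction*, which write only to $T$.

- The first is the layer of Lemma 5, with the basic map selected by $X_1,X_2$. It sets $T$ to any chosen Boolean function of its first state coordinate. Our choice of $b$ ensures $B\ge3\mu+3$.
- The second is a counter layer whose increment in $\{0,\pm1,\pm2A\}$ is selected by $X_1,X_2,X_3$. It sets $T$ to any chosen Boolean function of its state clipped to a fixed interval.

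Clipping is computable by ReLUs, and the required FNN are then table look-ups as in Lemma 1.

**Parameters.** For a block length $K$, the *snapshot* of a finite component is its state. The snapshot of a counter is its value clipped to $[-C-3AK,\,C+3AK]$. The snapshots of the first $j$ components, together with the following letters, determine their visible states for $3K$ steps. Indeed, a counter outside the snapshot interval cannot enter $[-C,C]$ in that time.

All snapshots together take $O(\log K)$ bits. Choose $K=3\cdot2^l\ge4A$ so large that they fit into $K$ bits and that every map $Q\to Q$ is a product of $K/3$ basic maps. Assign a distinct offset in $[1,K]$ to each snapshot bit. Since $K\ge4A$, every integer in $[-AK,AK]$ is a sum of $K$ elements of $\{0,\pm1,\pm2A\}$.

**The clock.** A cyclic permutation gate of dimension three sets $M$ to the multiples of $3$, as in Lemma 6 of Alsmann et al. Suppose that $M$ marks the multiples of $K'$, where $3\mid K'$. By Lemma 8, select the transposition where $\mathtt YM\vee\mathtt Y^2M\vee\mathtt Y^3M$ holds, and the identity elsewhere. Started at $0$, the replay layer is in state $1$ at position $iK'$ exactly when $i$ is even. Writing this test to $T$ and setting $M\gets M\wedge T$ doubles the period. After $l$ doublings, $M$ marks the multiples of $K$.

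**The invariant.** Let $I_i=((i-1)K,iK]$. We treat the components in order and maintain the following after stage $j$. For every $i\ge0$, register $R$ contains on $I_{i+2}$ the snapshots of the first $j$ components at time $iK$, each bit at its offset. It is false elsewhere. This holds initially for $j=0$.

The *window* at $t$ consists of the probes $\mathtt Y^ez$ for $0\le e\le3K$ and $z\in\mathcal P\cup\{\mathtt{tt},M,R\}$. By Lemma 8, any Boolean function of the window can be loaded into any $X_i$.

Let $t\in I_{i+1}$. If $i\ge2$, the window contains the snapshots at time $(i-2)K$, which lie on $I_i$, and all letters since that time. The values of $M$ locate the block boundaries. If $i<2$, the window contains the whole word up to $t$, and the probes $\mathtt Y^e\mathtt{tt}$ reveal this. In either case, the window determines the visible states of the first $j$ components at all times from $\max(0,i-2)K$ to $t$.

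**Stage $j+1$.** For $i\ge1$, the window at every $t\in I_{i+1}$ therefore determines the composite of the moves that component $j+1$ makes on $I_i$. For each possible composite, fix a factorisation into $K/3$ basic maps or, for a counter, into $K$ permitted increments. Load $X_1,X_2,X_3$ so that they spell this factorisation along $I_{i+1}$, with each basic map repeated three times. On $I_1$, let them select the identity.

A replay layer started in the initial state of the component then holds, at position $(i+1)K$, the component's state at time $iK$. For each of its snapshot bits, with offset $o$, use one replay instruction to write that bit to $T$. Then set $T\gets T\wedge M$, apply $T\gets\mathtt YT$ exactly $o$ times, and set $R\gets R\vee T$. These steps leave the $X_i$ unchanged and establish the invariant for $j+1$.

After the last stage, acceptance at $t$ is a function of the window. We load it into $X_3$. ∎

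*Proof of Theorem 6.* For the lower bound, an SSM of width $w$ is a cascade of its layers, each with at most $2^w$ states, followed by a two-state component that records acceptance. By Fact C, every simple group dividing the syntactic monoid divides a monoid of maps on at most $2^w$ points. It then divides a subgroup of that monoid, and such a subgroup embeds in $S_{2^w}$. Hence $\mu(L)\le2^w$.

For the upper bound, let $\mu=\mu(L)$ and take the cascade from Fact C. Each of its groups $G$ is a quotient of a subgroup $H\le S_\mu$. Lift the moves from $G$ to $H$, and replace the component by $\mu$ components that follow the images of the $\mu$ points. Together they determine the product in $H$, and hence the state in $G$. All components now have at most $\mu$ states, and Lemma 14 applies. ∎

*Proof of Theorem 7.* Order the subformulas so that each follows its own subformulas, and give each a two-state component that stores its current truth value.

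Before the component for $\mathtt{MOD}^q_r$, insert a mixed-radix counter modulo $q$, with one finite component for each prime factor of $q$, counted with multiplicity. A digit advances when all earlier digits wrap around.

Before the component for $\sum_ia_i\overleftarrow\#\alpha_i\sim c$, insert a counter that adds $\sum_ia_i[\alpha_i]$ at each position. Choose $A\ge\sum_i|a_i|$ and $C>|c|+A$ for all such subformulas. The clipped value at time $t-1$ and the current increment then decide the comparison at time $t$.

By induction, every move is determined by the current letter and the previous visible states of the earlier components. So this is a cascade for $L(\varphi)$. Its finite components have at most $p$ states, and it has no counters unless $\varphi$ has a counting subformula. Both claims follow from Lemma 14. ∎
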